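# OPTIMAL SIGNS FOR NETWORK-REGULARIZED COX REGRESSION: THE EXACT APPROXIMABILITY OF THE ABSOLUTE LAPLACIAN NET

Claude

*Autonomous unpublished manuscript*

*Abstract:* The absolute Laplacian net smooths the magnitudes of regression coefficients over a network. Because it is nonconvex, it is replaced in practice by the adaptive Laplacian net, which takes its signs from an initial estimate. We ask what fraction of the best possible gain in penalized partial likelihood can be retained by efficiently computable signs. If the information matrix is entrywise close to a matrix with condition number $\kappa$, the answer is $1/\Gamma(\kappa)$, up to an explicit quadratic approximation error. Here $\Gamma(\kappa)=\kappa-2(\kappa-1)/\pi$ for $\kappa\le 2/(4-\pi)$ and $\Gamma(\kappa)=(\pi\kappa+2)^2/(8\pi\kappa)$ otherwise. A semidefinite method attains this fraction on every network, including when $p\gg n$, and any improvement is NP-hard. The second branch of the formula is caused by the $\ell_1$-penalty. Deterministic sign rules that use the survival data alone can guarantee only $1/\kappa$, and ridge signs can retain an arbitrarily small fraction.

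*Key words and phrases:* Approximation algorithm, condition number, Laplacian penalty, nonconvex regularization, semidefinite programming, survival data.

## 1. Introduction

Genomic studies of survival commonly relate a failure time to $p$ expression levels $X$ through the model of Cox (1972),
$$\lambda(t\mid X)=\lambda_0(t)\exp(\beta_0^TX).\tag{1.1}$$
When a gene network is available, a Laplacian penalty can be added to the Lasso to draw the coefficients of linked genes together (Li and Li (2008); Huang et al. (2011)). Linked genes may act in opposite directions, however, and Li and Li (2010) therefore adjusted the penalty by the signs of a preliminary fit.

Sun et al. (2014) explained this adjustment in the setting of (1.1). They introduced the *absolute Laplacian net*, which smooths the vector $|\beta|$, and obtained the sign-adjusted *adaptive Laplacian net* as its one-step convex approximation, in the manner of Zou and Li (2008). They expected the approximation to share the performance of the absolute net given a good initial estimate, and recommended ridge regression for that role. Their theory concerns only the convex method. This raises a quantitative question: how much of the absolute net can the adaptive net retain, if the signs are chosen as well as polynomial time permits?

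Existing work does not give such a bound. Related network problems have been treated by iterative local methods (Kim, Pan and Shen (2013); Zhu, Shen and Pan (2013); Weber et al. (2018)). Chen et al. (2017) proved hardness of approximation for separable concave penalties. Lin, Mirrokni and Woodruff (2026) related the difficulty of sparse least squares to the condition number, and Dong, Chen and Linderoth (2015) applied semidefinite rounding to variable selection. In these last three papers the nonconvexity lies in the choice of a support, whereas here it lies in the choice of signs. The closest sharp result concerns maximizing a positive semidefinite form over sign vectors, where the ratio $2/\pi$ is attainable (Nesterov (1998)) and optimal (Briët, Regev and Saket (2017)). That problem has fixed magnitudes, no score term and no penalty.

We determine the exact answer at every condition number. It is $1/\Gamma(\kappa)$, where
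$$\Gamma(\kappa)=\max_{0\le x\le\kappa-1}(1+x)\Big(1-\frac{2x}{\pi\kappa}\Big)=
\begin{cases}\kappa-\dfrac2\pi(\kappa-1),&1\le\kappa\le\kappa_0,\\[2mm]\dfrac{(\pi\kappa+2)^2}{8\pi\kappa},&\kappa\ge\kappa_0,\end{cases}\tag{1.2}$$
and $\kappa_0=2/(4-\pi)\approx2.33$. Our algorithm uses Gaussian rounding (Goemans and Williamson (1995)) with the mean-preserving thresholds of Raghavendra and Tan (2012). Our hardness proof starts from the subspace construction of Guruswami et al. (2016) and Briët, Regev and Saket (2017). The new ingredients are a sharp rounding inequality that allows the magnitudes to be optimized, and a matching reduction in which linked and isolated variables interact.

Section 2 formulates the problem and gives the algorithm. Section 3 states the guarantees and their optimality, Section 4 compares them numerically, and Section 5 discusses their scope. All proofs are in the Appendix.

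## 2. Methodology

### 2.1. Absolute and adaptive Laplacian nets

For subjects $i=1,\dots,n$, let $X_i$ be the covariate vector, $\Delta_i$ the failure indicator, and $R_i$ the risk set at the observed time. The log partial likelihood is
$$\ell(\beta)=\sum_{i=1}^n\Delta_i\Big\{\beta^TX_i-\log\sum_{k\in R_i}\exp(\beta^TX_k)\Big\},$$
with score $U(\beta)=\nabla\ell(\beta)/n$ and information $\mathcal I(\beta)=-\nabla^2\ell(\beta)/n$.

The network has nonnegative edge weights $w_{ij}$ and degrees $d_j$. Its normalized Laplacian $L$ is defined by $u^TLu=\sum w_{ij}(u_i/\sqrt{d_i}-u_j/\sqrt{d_j})^2$, where each edge is counted once. Put $P(u)=\lambda_1\sum_ju_j+\lambda_2u^TLu/2$. The absolute and adaptive nets minimize, respectively,
$$Q(\beta)=-\frac{\ell(\beta)}n+P(|\beta|),\qquad Q_S(\beta)=-\frac{\ell(\beta)}n+\lambda_1\|\beta\|_1+\frac{\lambda_2}2\beta^TSLS\beta,$$
where $S=\operatorname{diag}(S_1,\dots,S_p)$ has entries $\pm1$. The off-diagonal entries of $L$ are nonpositive, so $Q\le Q_S$, with equality when $S\beta\ge0$.

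### 2.2. Measuring what the signs retain

We measure progress from a base estimate $b$ whose nonzero signs are to be kept. Let $\mathcal C=\{\beta:b_j\beta_j\ge0\text{ for all }j\}$. For $S$ with $Sb=|b|$, define the *gains*
$$G=Q(b)-\inf_{\beta\in\mathcal C}Q(\beta),\qquad G_S=Q(b)-\inf_{\beta\in\mathbb R^p}Q_S(\beta).$$
Both are nonnegative and are unaffected by additive constants in $\ell$. The adaptive fit with signs $S$ lowers $Q$ by at least $G_S$.

The basic case is $b=0$. Then $G=\max_SG_S$ is the penalized log likelihood ratio, divided by $n$, of the global optimum against the null model. One may also take $b$ to be a Lasso fit. The task is then to supply signs for the variables that the Lasso has set to zero.

### 2.3. Implementation

Write $U=U(b)$, and let $H$ be a positive definite approximation to $\mathcal I(b)$. When $p>n$, one can use the matrix nearest to $\mathcal I(b)$ in the entrywise maximum norm $\|\cdot\|_{\max}$ among those with eigenvalues in a given interval. Finding it is a semidefinite program. Next consider the convex program
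$$\begin{aligned}V=\max_{m,u,B}\quad&U^Tm-\tfrac12\operatorname{tr}(HB)-P(|b|+u)+P(|b|)\\
\text{subject to}\quad&B\succeq mm^T,\\&|m_j|\le u_j\le\sqrt{B_{jj}}\quad\text{if }b_j=0,\\&u_j=\operatorname{sgn}(b_j)m_j\ge-|b_j|\quad\text{if }b_j\ne0.\end{aligned}\tag{2.1}$$
Here $m$ and $B$ represent the first two moments of a random step from $b$, and $u$ is the change in magnitudes. Let $\Phi$ be the standard normal distribution function and set $\operatorname{sgn}(0)=1$.

*Step 1.* Solve (2.1), and put $\sigma_j^2=B_{jj}-m_j^2$.

*Step 2.* Draw $g\sim N(0,B-mm^T)$.

*Step 3.* If $|m_j|<u_j$, set
$$S_j=\operatorname{sgn}(g_j/\sigma_j+t_j),\qquad\text{where }2\Phi(t_j)-1=m_j/u_j.\tag{2.2}$$
Otherwise set $S_j=\operatorname{sgn}(b_j)$ if $b_j\ne0$, and $S_j=\operatorname{sgn}(m_j)$ if $b_j=0$.

*Step 4.* Minimize $Q_S$.

We treat convex programs as solved exactly. Additive accuracy $\zeta$ takes time polynomial in the input size and $\log(1/\zeta)$, and lowers the guarantee below by $O(\zeta)$.

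## 3. Theoretical Properties

The results hold for fixed data, and expectations refer only to the randomness of the algorithm. Define
$$\rho=\big\|(|U|-\lambda_1/2)_+\big\|_2+2\lambda_1\|b\|_0^{1/2}+\lambda_2\big\|L|b|\big\|_2,\qquad\bar s=4\rho^2/\lambda_1^2,$$
where $\|b\|_0$ counts the nonzero entries of $b$. We use three conditions.

(C1) $|X_{ij}|\le K$ for all $i$ and $j$.

(C2) The eigenvalues of $H$ lie in $[a,\kappa a]$ for some $a>0$, and $\|\mathcal I(b)-H\|_{\max}\le\tau$.

(C3) $\lambda_1>0$ and $\varepsilon:=\bar s(\tau+4K\lambda_1)/a\le1/2$.

Condition (C2) allows $\mathcal I(b)$ to be singular, and no irrepresentable condition is needed. Condition (C3) makes the partial likelihood nearly quadratic wherever a gain is possible. For $b=0$, none of the conditions involves the network or $\lambda_2$.

To see the typical size of $\varepsilon$, let $K$, $a$ and $\lambda_2$ be fixed and $\lambda_1\asymp\sqrt{\log p/n}$. Suppose that $\beta_0$ has $s$ nonzero entries and $\|L|\beta_0|\|_2=O(\sqrt s\lambda_1)$. Let $b$ be a Lasso fit with parameter $\lambda_1/2$ that has the usual properties $\|b\|_0=O(s)$ and $\|b-\beta_0\|_2=O(\sqrt s\lambda_1)$. Then $\bar s=O(s)$. The entries of $\mathcal I$ are Lipschitz in the $\ell_1$-norm, so $\tau=O(s\lambda_1)$ is available whenever $\mathcal I(\beta_0)$ is that close to a well-conditioned population matrix. Thus $\varepsilon\to0$ if $s^4\log p=o(n)$.

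The analysis rests on the following inequality. Write $\Gamma_0(\kappa)=\kappa-2(\kappa-1)/\pi$ for all $\kappa\ge1$.

**Proposition 1** (Rounding inequality). *Let $B\succeq mm^T$ and $|m_j|\le u_j\le\sqrt{B_{jj}}$ for all $j$. Set $\xi_j=m_j$ if $u_j=|m_j|$, and otherwise $\xi_j=u_jS_j$ with $S_j$ as in (2.2). Then $|\xi|=u$, $E\xi=m$, and*
$$E\,\xi^TH\xi\le\Gamma(\kappa)\operatorname{tr}(HB)$$
*for every positive definite $H$ with condition number at most $\kappa$. If $u_j^2=B_{jj}$ for all $j$, then $\Gamma(\kappa)$ can be replaced by $\Gamma_0(\kappa)$.*

The rounding therefore preserves the penalty exactly and the score term in expectation. Only the curvature term is inflated.

**Theorem 1** (Attainable fraction). *Under Conditions (C1)-(C3), the signs from Steps 1-3 satisfy*
$$E\min(G_S,G)\ge\frac{(1-\varepsilon)V}{\Gamma(\kappa)}\ge\frac{(1-\varepsilon)^2}{\Gamma(\kappa)}\,G.$$

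In particular, $V/(1-\varepsilon)$ is a computable upper bound on the nonconvex optimum $G$. Because $\min(G_S,G)\le G$, the best of $M$ independent draws retains the fraction $(1-\varepsilon)^2/\Gamma(\kappa)-\eta$ with probability at least $1-e^{-M\eta}$. The next theorem shows that the constant is optimal.

**Theorem 2** (Optimality). *Fix $\kappa>1$, $\eta_0>0$ and $\varepsilon_0\in(0,1/2]$. Consider problems with $b=0$ that satisfy (C1)-(C3) with $H=\mathcal I(0)$, $\tau=0$ and $\varepsilon\le\varepsilon_0$. If a polynomial-time algorithm always returns signs with*
$$G_S\ge\{1/\Gamma(\kappa)+\eta_0\}\,G,$$
*then $\mathrm P=\mathrm{NP}$. If a randomized one does so in expectation, then $\mathrm{RP}=\mathrm{NP}$. This remains true when the network consists of isolated vertices and disjoint cliques whose size depends only on $\kappa$ and $\eta_0$.*

For $b=0$, the signs of any vector $\beta$ satisfy $G_S\ge Q(0)-Q(\beta)$. Theorem 2 therefore limits every algorithm for the absolute net. In the worst case, a single adaptive fit with well-chosen signs is as good as any polynomial-time method.

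The signs in Section 2.3 depend on the network and the tuning parameters. We now show that some such dependence is necessary. Let $S^0=\operatorname{diag}\{\operatorname{sgn}U(0)\}$ contain the signs of the marginal score statistics.

**Theorem 3** (Rules that use the data alone). *Let $b=0$.*

(a) *Under (C1)-(C3), $G_{S^0}\ge(1-\varepsilon)^2G/\kappa$.*

(b) *For any data with all $U_j(0)\ne0$ and any connected network, there is a $\lambda_1>0$ such that $G_S/G\to0$ as $\lambda_2\to\infty$ for every $S\ne\pm S^0$.*

(c) *On the class of problems in Theorem 2, no deterministic rule that computes $S$ from the survival data alone guarantees $G_S\ge(1/\kappa+\eta_0)G$, whatever its running time.*

A nonzero ridge estimate has a positive inner product with $U(0)$, so its signs cannot be $-S^0$. Part (b) thus applies as soon as one ridge sign differs from the marginal sign. This is a worst case over the tuning parameters, and it does not conflict with good performance in simulations.

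Finally, we identify the source of the transition at $\kappa_0$.

**Proposition 2** (Role of the $\ell_1$-penalty). *Consider maximizing $y^T\beta-\beta^TH\beta/2-P(|\beta|)$, where $H$ is positive definite with condition number at most $\kappa$. Unless $\mathrm{RP}=\mathrm{NP}$, the optimal approximation ratio in randomized polynomial time is $1/\Gamma(\kappa)$. If $\lambda_1$ is restricted to be zero, it is $1/\Gamma_0(\kappa)$.*

The $\ell_1$-penalty is itself convex, yet it makes the problem strictly harder to approximate precisely when $\kappa>\kappa_0$.

## 4. Numerical Comparison

Table 1 evaluates the three constants. The advantage $\kappa/\Gamma(\kappa)$ of the optimal signs over the marginal signs tends to $8/\pi\approx2.55$ as $\kappa\to\infty$. As $\kappa\to1$, the optimal signs recover a proportion $2/\pi$ of the worst-case shortfall of the marginal signs.

Table 1. Optimal guaranteed fraction of the gain as $\varepsilon\to0$, computed from the formulas.

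| $\kappa$ | 1.5 | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| Data alone, $1/\kappa$ | 0.667 | 0.500 | 0.333 | 0.200 | 0.100 | 0.010 |
| Polynomial time, $1/\Gamma$ | 0.846 | 0.733 | 0.578 | 0.401 | 0.225 | 0.025 |
| Quadratic loss with $\lambda_1=0$, $1/\Gamma_0$ | 0.846 | 0.733 | 0.579 | 0.408 | 0.234 | 0.027 |

## 5. Discussion

We have found the exact worst-case cost of replacing the absolute Laplacian net by an efficiently computable fit. The adaptive net attains the optimal ratio, provided that its signs are chosen with the penalty in view.

For a quadratic loss, the proof of Theorem 1 uses only the convexity of $P$. The ratio $1/\Gamma(\kappa)$ is therefore also attainable for least squares with other convex penalties on magnitudes, such as $\sum w_{ij}\big||\beta_i|-|\beta_j|\big|$.

Our results concern the penalized likelihood and do not rank the methods by estimation error. The hard instances are constructed adversarially, so data sampled from a fixed model may be easier. Also, (2.1) has a $p\times p$ matrix variable and costs much more than a ridge fit. Average-case guarantees and faster solvers remain to be studied.

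## Appendix: Proofs

We begin with four lemmas. Throughout, $\gamma=\sqrt{2/\pi}$, and symbols introduced inside a proof are local to it.

**Lemma 1** (Gaussian thresholds). *For real $t$, let $m=2\Phi(t)-1$ and $c=e^{-t^2/2}$. Then*
$$c\le\sqrt{1-m^2}\le1-\gamma^2+\gamma^2c.$$

*Proof.* By symmetry take $t\ge0$. For independent standard normal $Z_1$ and $Z_2$,
$$m^2=\Pr(|Z_1|\le t,|Z_2|\le t)\le\Pr(Z_1^2+Z_2^2\le2t^2)=1-c^2,$$
which is the first inequality.

For the second, put $h=1-\gamma^2+\gamma^2c$, $f=m^2+h^2-1$ and $k=m/\gamma-th$. Then $f(0)=k(0)=0$, $f'=2\gamma^2ck$, and
$$k'=c\{\gamma^2t^2-(1-\gamma^2)(e^{t^2/2}-1)\}.$$
The expression in braces is concave in $t^2$, starts at zero with positive slope, and tends to $-\infty$. Hence $k$ increases and then decreases. Since $k\to-\infty$, the same is true of $f$. As $f(\infty)=(1-\gamma^2)^2>0$, we conclude that $f\ge0$. $\square$

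For the next lemma, define
$$\begin{aligned}\psi(\delta)&=U^T\delta-P(|b+\delta|)+P(|b|)\quad\text{if }b+\delta\in\mathcal C,\text{ and }-\infty\text{ otherwise},\\
\psi_S(\delta)&=U^T\delta-\lambda_1\|b+\delta\|_1-\tfrac{\lambda_2}2(b+\delta)^TSLS(b+\delta)+P(|b|).\end{aligned}$$
The *quadratic gains* are $\bar G=\sup_\delta\{\psi(\delta)-\delta^TH\delta/2\}$ and the corresponding $\bar G_S$.

**Lemma 2** (Quadratic approximation). *Under (C1)-(C3), $(1-\varepsilon)\bar G\le G\le\bar G/(1-\varepsilon)$. The same holds for $\bar G_S$ and $G_S$ whenever $Sb=|b|$.*

*Proof.* Let $\varphi$ be $\psi$ or $\psi_S$. We first note that
$$\varphi(t\delta)\ge t\varphi(\delta)\quad(0<t\le1),\qquad\varphi(\delta)\le\rho\|\delta\|_2-\tfrac{\lambda_1}2\|\delta\|_1.\tag{A.1}$$
The first inequality holds for $\psi_S$ by concavity. It holds for $\psi$ because $P$ is convex and $|b+t\delta|=(1-t)|b|+t|b+\delta|$ when $b+\delta\in\mathcal C$. For the second, we have
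$$U^T\delta\le\|(|U|-\lambda_1/2)_+\|_2\|\delta\|_2+\tfrac{\lambda_1}2\|\delta\|_1,\qquad\|b+\delta\|_1-\|b\|_1\ge\|\delta\|_1-2\|b\|_0^{1/2}\|\delta\|_2.$$
Since $L\succeq0$, the Laplacian term decreases by at most $\lambda_2\|L|b|\|_2\|\delta\|_2$. Adding the three bounds gives (A.1).

Put $q(\delta)=\delta^TH\delta/2$ and $D(\delta)=\int_0^1(1-t)\delta^T\mathcal I(b+t\delta)\delta\,dt\ge0$. The two gains to be compared are $\sup(\varphi-q)$ and $\sup(\varphi-D)$. Call $\delta$ *admissible* if $\varphi(\delta)\ge0$ and $\|\delta\|_2\le r:=4\rho/a$. By (A.1), such a $\delta$ satisfies
$$\|\delta\|_1\le\sqrt{\bar s}\,\|\delta\|_2\le2\lambda_1\bar s/a.$$
In particular, $|\delta^T\{\mathcal I(b)-H\}\delta|\le(\tau\bar s/a)\delta^TH\delta$.

Next we compare Hessians, as in Huang et al. (2013). The form $\delta^T\mathcal I(\beta)\delta$ is a nonnegative combination of variances of $\delta^TX$ under probability weights on the risk sets. Moving from $b$ to $b+t\delta$ multiplies each weight by a factor within $\exp(\pm2K\|\delta\|_1)$. The same then holds for each variance, since a variance is a minimum of weighted sums of squares. Thus, for admissible $\delta$,
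$$(1-\varepsilon)q(\delta)\le D(\delta)\le q(\delta)/(1-\varepsilon).\tag{A.2}$$

Any $\delta$ at which $\varphi-q$ or $\varphi-D$ is positive is admissible. Indeed, $\varphi(\delta)>0$, so $\rho>0$. If $\|\delta\|_2>r$, then by (A.1) and the convexity of $q$ and $D$, the same function is positive at the admissible point $r\delta/\|\delta\|_2$. But there it is at most $\rho r-ar^2/4=0$.

For admissible $\delta$ and $t=1-\varepsilon$, the point $t\delta$ is admissible, and (A.1) and (A.2) give
$$(\varphi-D)(t\delta)\ge t(\varphi-q)(\delta),\qquad(\varphi-q)(t\delta)\ge t(\varphi-D)(\delta).$$
Taking suprema completes the proof. $\square$

In what follows, $E_v$ denotes the average over blocks $v=1,\dots,q$.

**Lemma 3** (Hard subspaces). *For every $\delta\in(0,1)$ there is an integer $N\ge1/\delta$ such that, given a rational subspace $\mathcal W\subset(\mathbb R^N)^q$, it is NP-hard to distinguish the following cases.*

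(Yes) *Some $x\in\mathcal W$ has every block $x_v$ equal to a standard basis vector.*

(No) *Every $x\in\mathcal W$ with $E_v\|x_v\|_2^2\le1$ has $E_v\|x_v\|_\infty\le\delta$.*

*Proof.* This is the decoding argument of Briët, Regev and Saket (2017), included in the form that we need. We use their Theorem 2.1, which is due to Guruswami et al. (2016).

An instance of Smooth Label Cover is a regular graph on $q$ vertices with maps $\pi_{ev}:[N]\to[N']$ for each edge $e$ and endpoint $v$. A labeling of the vertices satisfies an edge if its two labels have the same image. For all $\zeta,\mu>0$ there are $N$, $N'$ and $t$, with $t$ depending on $\zeta$ only, for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\zeta$ of the edges. The instances have three further properties:

- Every fiber of every $\pi_{ev}$ has at most $t$ elements.
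- For each $v$, any two distinct labels have the same image on at most a fraction $\mu$ of the edges at $v$.
- Any fraction $\alpha$ of the vertices spans at least a fraction $\alpha^2/2$ of the edges.

Take $d=\delta/3$, $\zeta=d^{12}/64$ and $\mu=d^{12}/(1024t^4)$. Let $\mathcal W$ be defined by
$$\sum_{i\in\pi_{ev}^{-1}(j)}x_v(i)=\sum_{i\in\pi_{ew}^{-1}(j)}x_w(i)\qquad\text{for all }e=\{v,w\}\text{ and }j\in[N'].$$
A satisfying labeling gives the Yes case.

Suppose that $x$ violates the No case, and let $A=\{v:\|x_v\|_\infty\ge d,\ \|x_v\|_2\le1/d\}$. The vertices outside $A$ contribute at most $2d$ to $E_v\|x_v\|_\infty$. By the Cauchy-Schwarz inequality, $|A|\ge d^2q$, so $A$ spans at least a fraction $d^4/2$ of the edges.

For $v\in A$, the set $T_v=\{i:|x_v(i)|\ge d/(4t)\}$ has at most $16t^2/d^4$ elements. Discard every edge $e$ for which $\pi_{ev}$ is not injective on $T_v$ at some endpoint $v\in A$. This removes at most a fraction $\mu(16t^2/d^4)^2=d^4/4$ of the edges.

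Let $\{v,w\}\subset A$ be a remaining edge. The fiber containing a largest entry of $x_v$ has sum at least $3d/4$ in absolute value. The matching fiber at $w$ has the same sum and at most one element of $T_w$, so it contains an entry of magnitude at least $d/2$. Now label each $v\in A$ uniformly from $\{i:|x_v(i)|\ge d/2\}$, which has at most $4/d^4$ elements. The expected fraction of satisfied edges is at least $(d^4/4)^3=\zeta$, as required.

Finally, appending coordinates constrained to be zero ensures $N\ge1/\delta$. $\square$

**Lemma 4** (Realization by survival data). *Let $H=Z^2\succeq I$ with $Z$ symmetric and rational. Let $\bar G_S$ be the quadratic gains for $b=0$, a given network, and rational $U=y$, $\lambda_1>0$ and $\lambda_2\ge0$. For fixed $\varepsilon_0\in(0,1/2]$, one can construct in polynomial time survival data, tuning parameters and a number $C>0$ such that*
$$(1-\varepsilon_0)C\bar G_S\le G_S\le C\bar G_S/(1-\varepsilon_0)\quad\text{for all }S.$$
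*The score $U(0)$ is a positive multiple of $y$, and $\mathcal I(0)$ has condition number at most $\|H\|_2+\varepsilon_0$. Conditions (C1)-(C3) hold for the matrix $\mathcal I(0)$ with $\tau=0$ and $\varepsilon\le\varepsilon_0$.*

*Proof.* Take $n=2p+2$ subjects whose covariates are $\pm hy$ and the columns of $\pm Z$, where $h>0$. The subject with covariate $hy$ fails first, and all others are censored later. Then
$$U(0)=hy/n,\qquad\mathcal I(0)=2n^{-2}(H+h^2yy^T).$$
Use the tuning parameters $h\lambda_1/n$ and $2\lambda_2/n^2$. Condition (C2) holds for the matrix $2H/n^2$ with $a=2/n^2$, and
$$\varepsilon\le4\lambda_1^{-2}\|y\|_2^2\,\big(h^2\|y\|_\infty^2+2Knh\lambda_1\big),\qquad K=\max(\|Z\|_{\max},h\|y\|_\infty).$$
Choose a rational $h$ of polynomial length so that this bound and $h^2\|y\|_2^2$ are at most $\varepsilon_0$. The substitution $\beta=nh\beta'/2$ shows that the new quadratic gains are $h^2\bar G_S/2$, and Lemma 2 gives the displayed bounds. Replacing $2H/n^2$ by $\mathcal I(0)$ keeps $a$ and makes $\tau$ zero, which gives the remaining claims. $\square$

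Stacking copies of this cohort in successive time windows yields any number of failures without changing $\{\ell(\beta)-\ell(0)\}/n$.

**Proof of Proposition 1.** The identities $|\xi|=u$ and $E\xi=m$ follow from (2.2), and the case $\kappa=1$ is immediate. Scale $H$ so that its eigenvalues lie in $[1,\kappa]$. Put $\nu=\kappa-1>0$, and let $\Gamma$ denote the constant to be proved.

Write $\xi=m+x+r$, where
$$x_j=\mu_jg_j/\sigma_j,\qquad\mu_j=E(\xi_jg_j/\sigma_j)=\gamma u_je^{-t_j^2/2}.$$
For nonrandom coordinates take $\mu_j=x_j=0$. Each $r_j$ is a centered function of $g_j$ and is uncorrelated with $g_j$. Since $E(g_k\mid g_j)$ is linear in $g_j$, it is uncorrelated with every $g_k$. Moreover, $Er_j^2=w_j^2-\mu_j^2$, where $w_j=(u_j^2-m_j^2)^{1/2}\le\sigma_j$. Hence
$$E\xi^TH\xi-\Gamma\operatorname{tr}(HB)\le-(\Gamma-1)\|m\|_2^2+\kappa\sum_j(w_j^2-\mu_j^2)+E(x^THx-\Gamma g^THg).\tag{A.3}$$

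For real $s,s'$ and $\alpha\in(0,1)$,
$$(s'-\alpha s)^2-(1-\alpha^2)(s'^2-s^2)=(s-\alpha s')^2\ge0.$$
Therefore, for every $h\in[1,\kappa]$,
$$h(s^2-s'^2)\le\kappa(s^2-s'^2)+\frac\nu{1-\alpha^2}(s'-\alpha s)^2.$$
Summing this in an eigenbasis of $H$ gives
$$x^THx-\Gamma g^THg\le\kappa(\|x\|_2^2-\Gamma\|g\|_2^2)+\frac\nu{1-\alpha^2}\|\sqrt\Gamma g-\alpha x\|_2^2.$$
The right side separates over the original coordinates. By (A.3), it suffices to show for each coordinate, with the index dropped, that
$$\Psi:=\kappa(w^2-\Gamma\sigma^2)+\frac\nu{1-\alpha^2}(\sqrt\Gamma\sigma-\alpha\mu)^2\le(\Gamma-1)m^2.\tag{A.4}$$

If $\alpha^2\le1/\kappa$, then $\nu/(1-\alpha^2)\le\kappa$, so $\Psi$ is nonincreasing in $\sigma\ge0$ and we may take $\sigma=w$. If $u_j^2=B_{jj}$, then $\sigma=w$ already, whatever $\alpha$ is. With $\sigma=w$, nonrandom coordinates have $\Psi=0$. For the others, homogeneity allows us to take $u=1$. Then $w^2=1-m^2$, $\mu=\gamma c$, and Lemma 1 gives
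$$c\le w\le1-\gamma^2+\gamma^2c.\tag{A.5}$$

*Case 1: $\Gamma=\Gamma_0(\kappa)=1+(1-\gamma^2)\nu$.* Take $\alpha=\gamma/\sqrt\Gamma$, which satisfies $\alpha^2\le1/\kappa$ exactly when $\kappa\le\kappa_0$. Since $\Gamma-\gamma^2=(1-\gamma^2)\kappa$,
$$\Psi=-\kappa(\Gamma-1)w^2+\frac{\nu(\Gamma w-\gamma^2c)^2}{(1-\gamma^2)\kappa}.$$
By (A.5), $0\le\Gamma w-\gamma^2c\le(1-\gamma^2)(\nu w+1)$. The Cauchy-Schwarz inequality gives $(\nu w+1)^2\le\kappa(\nu w^2+1)$. Hence
$$\Psi\le(\Gamma-1)(-\kappa w^2+\nu w^2+1)=(\Gamma-1)m^2.$$
This proves the main assertion for $\kappa\le\kappa_0$ and the last assertion for every $\kappa$.

*Case 2: $\kappa>\kappa_0$ and $\Gamma=\Gamma(\kappa)$.* Take $\alpha^2=1/\kappa$ and put $z=\gamma^2/\kappa$. Then $z\le2\gamma^2-1$, $\Gamma=(1+z)^2/(4z)$, and
$$\Psi=\kappa(w-c)(w-zc).$$
Let $d=1-w$, so that $c\ge1-d/\gamma^2$ by (A.5). Using also $\kappa>2$, we obtain
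$$0\le w-c\le\frac{(1-\gamma^2)d}{\gamma^2}\le\frac{(1-z)d}{2\gamma^2},\qquad0\le w-zc\le1-z-d\Big(1-\frac1\kappa\Big)\le(1-z)\Big(1-\frac d2\Big).$$
Thus $\Psi\le(1-z)^2d(2-d)/(4z)=(\Gamma-1)m^2$, which is (A.4). $\square$

**Proof of Theorem 1.** If $b+\delta\in\mathcal C$, then $(m,u,B)=(\delta,|b+\delta|-|b|,\delta\delta^T)$ is feasible in (2.1). Hence $V\ge\bar G$.

Let $(m,u,B)$ solve (2.1), and apply Proposition 1 to $(m,|u|,B)$. The resulting $\xi$ satisfies $S\xi=u$. With $\Gamma=\Gamma(\kappa)\ge1$ and $\delta=\xi/\Gamma$, we have $S(b+\delta)=|b|+u/\Gamma\ge0$. Therefore $b+\delta\in\mathcal C$ and $\psi_S(\delta)=\psi(\delta)$. By Proposition 1 and the convexity of $P$,
$$\begin{aligned}E\min(\bar G_S,\bar G)&\ge\frac{U^Tm}\Gamma-\frac{E\xi^TH\xi}{2\Gamma^2}-P\Big(|b|+\frac u\Gamma\Big)+P(|b|)\\&\ge\frac1\Gamma\Big\{U^Tm-\frac12\operatorname{tr}(HB)-P(|b|+u)+P(|b|)\Big\}=\frac V\Gamma.\end{aligned}\tag{A.6}$$
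Lemma 2 now gives both inequalities. $\square$

**Proof of Theorem 2.** We first create a gap for the quadratic gains and then transfer it to survival data.

*Construction.* Fix a rational $r>1$ with $\kappa_1:=r^2<\kappa$, and an angle $\theta\in[0,\pi/2]$ with rational sine and cosine. Put $\nu=\kappa_1-1$ and $\chi=\nu\cos^2\theta$. Let $\eta\in(0,1)$ be a small rational number. Constants in $O(\cdot)$ depend only on $\kappa$.

Take $\mathcal W$ from Lemma 3 with $\delta=\eta^4$. Let $\Omega=\{-1,1\}^N$ and $k=2^N\ge1/\eta$, and write $E_\omega$ for the average over $\Omega$. The vector $\beta$ has $q$ blocks
$$(t_v,f_v,z_v)\in\mathbb R\times\mathbb R^\Omega\times\mathbb R^{[N]\times\Omega}.$$
In each block, $t_v$ and the $k$ coordinates of $f_v$ form a clique with unit weights. The coordinates of $z_v$ are isolated.

We use the inner product $\langle\beta,\beta'\rangle=\beta^T\beta'/(qk)$ and its norm $\|\cdot\|$. Define $Jx$ to be the vector with
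$$t_v=0,\qquad f_v(\omega)=\cos\theta\ \omega^Tx_v,\qquad z_v(i,\omega)=\sin\theta\ x_v(i).$$
Then $\|Jx\|^2=E_v\|x_v\|_2^2$. Let $\Pi$ be the orthogonal projection onto $J\mathcal W$, and set
$$H=\kappa_1I-\nu\Pi=\{r(I-\Pi)+\Pi\}^2,\qquad\lambda_1=\eta,\qquad\lambda_2=k/\eta^2.$$
Let $y$ equal $k$ at the coordinates $t_v$ and zero elsewhere. All of these are rational and computable in polynomial time. We have $\bar G=qk\sup F$, where
$$F(\beta)=E_vt_v-\tfrac12\langle\beta,H\beta\rangle-P(|\beta|)/(qk).$$

*The Yes case.* Let the blocks of $x\in\mathcal W$ be standard basis vectors. Take
$$t_v=1,\qquad f_v(\omega)=\omega^Tx_v,\qquad z_v(i,\omega)=\zeta x_v(i),\qquad\zeta=\frac{\nu\cos\theta\sin\theta}{1+\chi}.$$
All magnitudes on the cliques equal one, so the Laplacian term vanishes. The $\ell_1$ term of $F$ is $O(\eta)$. Since $\|\Pi\beta\|\ge\langle\beta,Jx\rangle=\cos\theta+\zeta\sin\theta$,
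$$\langle\beta,H\beta\rangle\le\kappa_1(k^{-1}+1+\zeta^2)-\nu(\cos\theta+\zeta\sin\theta)^2=\frac{\kappa_1}{1+\chi}+O(\eta).$$
Evaluating $F$ at $(1+\chi)\beta/\kappa_1$ gives
$$\sup F\ge\frac{1+\chi}{2\kappa_1}-O(\eta).\tag{A.7}$$

*The No case.* Let $F(\beta)\ge0$, and put
$$T^2=E_vt_v^2,\qquad D^2=E_vE_\omega(|f_v(\omega)|-|t_v|)^2,\qquad\Lambda=E_vE_\omega\sum_i|z_v(i,\omega)|.$$
The triangle inequality gives $T\le\|\beta\|+D$. Keeping only the edges at the coordinates $t_v$ in the Laplacian term, we get
$$T\ge\eta\Lambda+\frac{\|\beta\|^2}2+\frac{D^2}{2\eta^2}\ge\frac{T^2}4.$$
Hence $T\le4$, $\|\beta\|\le3$, $D\le3\eta$ and $\Lambda\le4/\eta$.

Choose $x\in\mathcal W$ with $\|Jx\|\le1$ and $\|\Pi\beta\|=\langle\beta,Jx\rangle$. Call a block *peaked* if $\|x_v\|_\infty>\eta^2$. By Markov's inequality, at most a fraction $\eta^2$ of the blocks are peaked. Let $\beta'$ and $x'$ be the restrictions to these blocks, let $x''=x-x'$, and put $T_0^2=E_v\,t_v^2\,1\{v\text{ is not peaked}\}$.

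The Berry-Esseen theorem, as stated in Theorem 4.2 of Briët, Regev and Saket (2017), gives
$$E_\omega|\omega^Tx_v|\le\gamma\|x_v\|_2+K_0\|x_v\|_\infty$$
for an absolute constant $K_0$. On the blocks that are not peaked, replacing $|f_v(\omega)|$ by $|t_v|$ changes the bound on $\langle\beta,Jx\rangle$ by at most $D$, and the isolated coordinates contribute at most $\eta^2\Lambda$. Thus
$$\begin{aligned}\|\Pi\beta\|&\le\|\beta'\|\,\|Jx'\|+\gamma\cos\theta\,T_0\|Jx''\|+K_0\eta^2T+D+\eta^2\Lambda\\&\le\big(\|\beta'\|^2+\gamma^2\cos^2\theta\,T_0^2\big)^{1/2}+O(\eta).\end{aligned}$$
Also $\|\beta\|^2\ge\|\beta'\|^2+(T_0-D)_+^2$. Since $\kappa_1>\nu$, it follows that
$$\langle\beta,H\beta\rangle=\kappa_1\|\beta\|^2-\nu\|\Pi\beta\|^2\ge(\kappa_1-\gamma^2\chi)T_0^2-O(\eta).$$
Finally, $E_vt_v\le T_0+\eta T$. Dropping the penalty and maximizing over $T_0$ gives
$$\sup F\le\frac1{2(\kappa_1-\gamma^2\chi)}+O(\eta).\tag{A.8}$$

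*Conclusion.* Let $F_1$ and $F_0$ be the right sides of (A.7) and (A.8). As $\eta\to0$, their ratio tends to $(1+\chi)(1-\gamma^2\chi/\kappa_1)$. The permitted values of $\chi$ are dense in $[0,\kappa_1-1]$. By (1.2), we can therefore choose $r$, $\theta$ and $\eta$ so that $\{1/\Gamma(\kappa)+\eta_0/2\}F_1>F_0$. Decrease $\varepsilon_0$, if necessary, so that $\kappa_1+\varepsilon_0\le\kappa$ and
$$(1-\varepsilon_0)^2\{1/\Gamma(\kappa)+\eta_0/2\}F_1>F_0.$$

Apply Lemma 4 and run the supposed algorithm on the resulting data. In the Yes case, any $S$ with $G_S\ge\{1/\Gamma(\kappa)+\eta_0/2\}G$ has $\bar G_S>qkF_0$. In the No case, every $S$ has $\bar G_S\le qkF_0$. Since $\bar G_S$ is computed by convex quadratic programming, the two cases can be distinguished in polynomial time. A randomized algorithm returns such an $S$ in the Yes case with probability at least $\eta_0/2$, because $G_S\le G$. Repetition then gives a test with one-sided error. $\square$

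**Proof of Theorem 3.** (a) Given $\beta$, put $\beta'=S^0|\beta|/\kappa$. Then
$$U^T\beta'\ge U^T\beta/\kappa,\qquad P(|\beta'|)\le P(|\beta|)/\kappa,\qquad\beta'^TH\beta'\le a\|\beta\|_2^2/\kappa\le\beta^TH\beta/\kappa.$$
Hence $\bar G_{S^0}\ge\bar G/\kappa$, and Lemma 2 applies.

(b) The kernel of $L$ is spanned by $h=(\sqrt{d_1},\dots,\sqrt{d_p})^T$. Since no $U_j$ vanishes, we can choose $\lambda_1$ with
$$\max_{S\ne\pm S^0}|U^TSh|<\lambda_1\|h\|_1<U^TS^0h.\tag{A.9}$$
Along the ray through $S^0h$, the Laplacian term vanishes and $Q$ has negative initial slope. Thus $G$ is bounded below by a positive number that does not depend on $\lambda_2$.

For $S\ne\pm S^0$, write $\beta=tSh+\beta_\perp$ with $\beta_\perp$ orthogonal to $Sh$. Let $\mu$ be the smallest positive eigenvalue of $L$. The concavity of $\ell$ and (A.9) give
$$Q(0)-Q_S(\beta)\le(\|U\|_2+\lambda_1\sqrt p)\|\beta_\perp\|_2-\lambda_2\mu\|\beta_\perp\|_2^2/2.$$
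Therefore $G_S=O(1/\lambda_2)$.

(c) Take $p=2$ with a single edge, $y=(1,\eta)^T$ and $\lambda_1=\eta<1/3$. Let $Z$ have a rational eigenvalue $r\in(1,\sqrt\kappa)$ on $(1,1)^T$ and eigenvalue $1$ on $(1,-1)^T$, and let $H=Z^2$. Then $S^0=I$. The direction $(1,-1)^T$ gives $\bar G\ge(1-3\eta)^2/4$. As $\lambda_2\to\infty$, the adaptive fit with signs $S^0$ is forced onto the line through $(1,1)^T$, so $\bar G_{S^0}\to(1-\eta)^2/(4r^2)$.

Choose $r^2$ near $\kappa$, $\eta$ small and $\lambda_2$ large, and apply Lemma 4 with a small enough tolerance. This gives a problem in the stated class with $G_{S^0}=G_{-S^0}<(1/\kappa+\eta_0)G$. If the rule returns $\pm S^0$ on these data, it fails.

Otherwise, keep the data and increase $\lambda_1$ to $U_1(0)/2$, which satisfies (A.9). For $b=0$, the quantity $\varepsilon$ is nonincreasing in $\lambda_1$ and does not depend on $\lambda_2$, so the problem stays in the class. By part (b), the rule fails for large $\lambda_2$. $\square$

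**Proof of Proposition 2.** The first assertion follows from (A.6) with $b=0$ and $U=y$, together with the gap between (A.7) and (A.8).

Now let $\lambda_1=0$, and maximize
$$y^Tm-\frac12\operatorname{tr}(HB)-\frac{\lambda_2}2\sum_{i,j}L_{ij}\sqrt{B_{ii}B_{jj}}\qquad\text{over }B\succeq mm^T.$$
The objective is concave because $L_{ij}\le0$ for $i\ne j$ and the geometric mean is concave. This is the familiar convexity of a Dirichlet form in the squared function (Donsker and Varadhan (1975)). The choice $(m,B)=(\beta,\beta\beta^T)$ shows that the program is a relaxation. Round its solution with $u_j=\sqrt{B_{jj}}$. The last assertion of Proposition 1 and the calculation (A.6) give the ratio $1/\Gamma_0(\kappa)$.

For hardness, take $\theta=0$ in the proof of Theorem 2 and delete the coordinates $z_v$. Positivity of $\lambda_1$ entered (A.7) and (A.8) only through the bound on $\Lambda$, which is now zero. Both inequalities therefore hold with $\lambda_1=0$ and $\chi=\kappa_1-1$. Their ratio tends to $\Gamma_0(\kappa)$ as $\eta\to0$ and $\kappa_1\uparrow\kappa$. $\square$
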